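# A Short Proof of the Validity of Binary-Integer Cover Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the validity of the cover inequalities of Lejeune and Margot for knapsack sets with binary variables and one general integer variable. A single three-sentence argument bounds the weight of a violating point, one item at a time. Their Family I, Family II and extended cover inequalities follow by substitution, with no additional hypothesis. When the general integer variable has no upper bound other than the one implied by the knapsack constraint, the argument can be reversed. In that case, for a minimal cover and a sufficiently small tolerance, Family II uses the smallest valid nonnegative integer value of the parameter.

**Keywords:** cover inequality, binary-integer knapsack constraint, valid inequality, exchange argument

## 1 Introduction

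This note concerns the set

$$X=\Big\{(x,y)\in\{0,1\}^n\times\mathbb Z_+ :\ \sum_{j=1}^n a_jx_j+a_yy\le b,\ \ y\le M\Big\}, \tag{1}$$

where $a_1,\dots,a_n\ge 0$, $a_y>0$, and $M$ is an integer with $0\le M\le\lfloor b/a_y\rfloor$. We study inequalities of the form

$$m\sum_{j\in W}x_j+y\le m|W|+K-1, \tag{2}$$

where $W\subseteq\{1,\dots,n\}$ and $m$ and $K$ are integers.

Cover inequalities for 0-1 knapsack sets go back to [3, 9, 13]. Versions for general integer variables appear in [1, 5], and [10] surveys the subject. Lejeune and Margot [11] met the set $X$ when scheduling shipments in a chemical supply chain (see also the earlier report [8]). Their main result is that (2) is valid for a minimal cover $(W,K)$ and a suitable $m$. In Family I [11, Theorem 4.1], $m$ is given by a formula. In the stronger Family II [11, Theorem 4.5], it comes from a linear program. A third statement [11, Proposition 4.7] treats extended covers. Each of the three has its own algebraic derivation.

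We replace these derivations by one observation. A point violating (2) carries $K$ units of $y$ and, in addition, for every $j\in W$, either item $j$ or $m$ further units of $y$. If the knapsack overflows even when the lighter alternative is taken every time, then no such point is feasible. For Family I, the item is never the heavier alternative, so the overflow is just the definition of a cover. The proof invokes no earlier result.

Section 2 recalls the definitions. Section 3 gives the proof, its converse, and a comparison with earlier arguments. Section 4 works through an example, and Section 5 concludes.

## 2 Binary-Integer Cover

We call $\sum_{j=1}^n a_jx_j+a_yy$ the *weight* of the point $(x,y)$. The following notions are from [11].

**Definition 2.1** *Let $W\subseteq\{1,\dots,n\}$ be nonempty and let $K\in\{0,\dots,M\}$. We call $(W,K)$ a cover when its excess*

$$\lambda=Ka_y+\sum_{j\in W}a_j-b \tag{3}$$

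*is positive. A cover is minimal when, moreover, $\lambda\le a_y$ and $\lambda\le a_j$ for every $j\in W$.*

Theorems 4.1 and 4.5 of [11] are stated for minimal covers. We prove them for all covers.

## 3 Binary-Integer Cover Inequalities

**Theorem 3.1** *Let $W\subseteq\{1,\dots,n\}$, and let $m$ and $K$ be integers. If*

$$Ka_y+\sum_{j\in W}\min\{a_j,\,ma_y\}>b, \tag{4}$$

*then (2) is valid for $X$.*

**Proof.** A point of $\{0,1\}^n\times\mathbb Z_+$ that violates (2) does so by at least one, which means that $y\ge K+m\sum_{j\in W}(1-x_j)$. Its weight is therefore at least

$$Ka_y+\sum_{j\in W}\big(a_jx_j+ma_y(1-x_j)\big).$$

The term indexed by $j$ is either $a_j$ or $ma_y$, so by (4) the weight exceeds $b$. □

### 3.1 Family I

**Corollary 3.2** ([11, Theorem 4.1]) *For every cover $(W,K)$, inequality (2) is valid for $X$ with $m$ equal to*

$$\gamma=\Big\lceil \max_{j\in W}a_j\big/a_y\Big\rceil .$$

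**Proof.** Each minimum in (4) equals $a_j$, so (4) says that $(W,K)$ is a cover. □

### 3.2 Family II

**Corollary 3.3** ([11, Theorem 4.5]) *Let $(W,K)$ be a cover, let $0<\epsilon\le\lambda$, and let $\bar a$ be the optimal value of the following linear program in the variables $a$ and $\bar a_j$, $j\in W$:*

$$\min\Big\{a:\ \ \bar a_j\le a,\ \ \bar a_j\le a_j\ \ (j\in W),\ \ \sum_{j\in W}(a_j-\bar a_j)\le\lambda-\epsilon\Big\}. \tag{5}$$

*Then (2) is valid for $X$ with $m$ equal to $\mu=\lceil\bar a/a_y\rceil$.*

**Proof.** An optimal solution has $\bar a_j\le\min\{a_j,\mu a_y\}$, and the last constraint of (5) reads $Ka_y+\sum_{j\in W}\bar a_j\ge b+\epsilon$. Hence (4) holds. □

This completes the proof of the main result of [11].

### 3.3 Extended Covers

An extended cover is obtained in [11] by adding heavy items to a cover. It is itself a cover, so the next statement applies to it, with $\gamma$ and $\lambda$ computed for the enlarged set.

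**Corollary 3.4** ([11, Proposition 4.7]) *Let $(W,K)$ be a cover, and let $\vartheta=\lceil\lambda/a_y\rceil$. Then every point of $X$ satisfies*

$$\gamma\sum_{j\in W}x_j+y\le\gamma|W|+K-\vartheta .$$

**Proof.** Apply Theorem 3.1 with $m=\gamma$ and with $K-\vartheta+1$ in place of $K$. The left-hand side of (4) is then $b+\lambda-(\vartheta-1)a_y>b$. □

### 3.4 Properties

The validity proofs above do not depend on this subsection. We first show that the proof of Theorem 3.1 can be reversed.

**Proposition 3.5** *Suppose that $M=\lfloor b/a_y\rfloor$ and that $m$ and $K$ are nonnegative integers. Then (2) is valid for $X$ if and only if (4) holds.*

**Proof.** Sufficiency is Theorem 3.1. For necessity, let $S=\{j\in W: a_j>ma_y\}$, let $x$ be the incidence vector of $W\setminus S$, and let $y=K+m|S|$. This point violates (2), and its weight is the left-hand side of (4). If (4) fails, the weight is at most $b$. Then $0\le y\le\lfloor b/a_y\rfloor=M$, so the point belongs to $X$. □

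Condition (4) also gives the parameter of Family II without solving (5).

**Proposition 3.6** *Let $(W,K)$ be a minimal cover, and let $A_r$ be the sum of the $r$ largest coefficients $a_j$, $j\in W$. The smallest integer $m$ satisfying (4) is*

$$m^*=1+\max_{1\le r\le|W|}\left\lfloor\frac{A_r-\lambda}{r\,a_y}\right\rfloor\ \ge 1, \tag{6}$$

*and $\mu=m^*$ for all sufficiently small $\epsilon>0$.*

**Proof.** By (3), condition (4) is equivalent to

$$\sum_{j\in W}\max\{a_j-ma_y,\,0\}<\lambda .$$

This sum is the largest of $0$ and the numbers $A_r-rma_y$, $1\le r\le|W|$. Since $\lambda>0$, condition (4) holds exactly when $m>(A_r-\lambda)/(ra_y)$ for every such $r$. This gives the formula. Minimality gives $A_1\ge\lambda$, and hence $m^*\ge1$.

The proof of Corollary 3.3 shows that $\mu$ satisfies (4), so $\mu\ge m^*$. Now let $\epsilon$ be at most the difference between the two sides of (4) at $m=m^*$. Then $a=m^*a_y$ and $\bar a_j=\min\{a_j,m^*a_y\}$ are feasible for (5), so $\mu\le m^*$. □

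Thus, for a minimal cover, $M=\lfloor b/a_y\rfloor$ and sufficiently small $\epsilon$, no nonnegative integer $m<\mu$ makes (2) valid.

### 3.5 Comparison with Other Derivations

#### 3.5.1 The Original Proofs

The only earlier proofs of Corollaries 3.2–3.4 that we have seen are those of [11]; we know the report [8] only through its abstract. For Family I, the proof in [11] subtracts the knapsack constraint from the cover equation, bounds the coefficients, divides by $a_y$, and rounds. For Family II, it starts again and passes through eight displayed inequalities, bringing in the constraints of (5) one by one. A third calculation handles extended covers.

Here the work is done once, in one displayed expression. Using integrality at the outset removes the need to carry a remainder through the calculation. Comparing each item with its own $m$ units of $y$ removes the successive coefficient bounds. As a result, $\lambda$, $\epsilon$ and the linear program play no part in the argument, and appear only when the hypotheses of [11] are matched with (4). The saving is modest for Family I, whose original proof is already brief, and larger for Family II.

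The idea of lowering the largest coefficients while keeping a cover belongs to [11, Section 4.3], and condition (4) makes it explicit. Letchford and Souli [12] also truncate the coefficients of a cover at a common level, in order to lift 0-1 cover inequalities.

#### 3.5.2 Exchange Arguments

Comparing a violating point with a cover by exchanging items is the classical justification of extended cover inequalities in the 0-1 case [3, 9, 13]. The proof of Theorem 3.1 adapts this idea, with $m$ units of $y$ standing in for one item. Chen et al. [6, Proposition 4] use a similar trade between one item and several units of an integer variable to bound facet coefficients of an unsplittable flow set.

#### 3.5.3 Chvátal-Gomory Cuts

Another route is Chvátal-Gomory rounding [7], which also yields the related $c$-strong inequalities of network design [2, 4]. Divide the knapsack constraint by $a_y$ and drop the binary variables outside $W$. For each $j\in W$, bring the coefficient of $x_j$ to $m$ by adding a nonnegative multiple of $x_j\le1$ if $a_j\le ma_y$, and of $-x_j\le0$ otherwise. The resulting right-hand side is

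$$m|W|+\frac{1}{a_y}\Big(b-\sum_{j\in W}\min\{a_j,ma_y\}\Big).$$

Under (4), this rounds down to at most $m|W|+K-1$. This route needs a choice of multipliers, a sign distinction and a rounding calculation, none of which occurs in the proof of Theorem 3.1.

It does show that every inequality of Families I and II is implied by a rank one cut of the relaxation that includes the bounds $0\le x_j\le1$. Section 4.5 of [11] asserts, without proof, that its inequalities are not all rank one Chvátal-Gomory cuts. That remark should therefore not be read as referring to the first closure of this relaxation.

## 4 Application

We revisit the example of [11, Section 4.3], which has the constraint $4x_1+5x_2+2y\le15$ and the minimal cover $(\{1,2\},4)$ with $\lambda=2$. Take $M=7$. Condition (4) becomes

$$8+\min\{4,2m\}+\min\{5,2m\}>15 .$$

| $m$ | Left-hand side of (4) | Inequality (2) | Status |
|---|---|---|---|
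| 1 | 12 | $x_1+x_2+y\le5$ | violated by $(0,0,6)\in X$ |
| 2 | 16 | $2x_1+2x_2+y\le7$ | valid (Family II) |
| 3 | 17 | $3x_1+3x_2+y\le9$ | valid (Family I) |

Table 1: Condition (4) for three values of the parameter.

Formula (6) gives $m^*=1+\max\{\lfloor3/2\rfloor,\lfloor7/4\rfloor\}=2$, in agreement with Table 1.

The example also shows that the hypothesis on $M$ in Proposition 3.5 cannot be dropped. If $M=4$, the only integer point within the bounds that violates $x_1+x_2+y\le5$ is $(1,1,4)$, of weight $17$. The inequality is then valid although (4) fails.

## 5 Conclusion

The three validity results of Lejeune and Margot are instances of one bound on the weight of a violating point. The bound requires neither minimality of the cover nor an auxiliary linear program. When $M=\lfloor b/a_y\rfloor$ and $m,K\ge0$, it characterizes the valid inequalities of the form (2). For minimal covers and sufficiently small $\epsilon$, it also gives the parameter of Family II in closed form.
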